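# Tight Pseudo-Regret Bounds on the Simplex with $k$-wise Independent Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson and Leith showed that, for i.i.d cost vectors in the unit ball, the anytime subgradient algorithm on the simplex has dimension-free pseudo-regret $O(1/\Delta)$ with exponential tails. We determine what remains when the costs are identically distributed but only $k$-wise independent. The $O(1/\Delta)$ bound survives for $k\ge4$. For $k=2,3$ no algorithm keeps the pseudo-regret bounded, and the best worst-case growth is $\log N$. Among algorithms with sublinear regret, the subgradient algorithm has the best worst-case coefficient of $\log N$ in the limit of small gap, and for each $k\ge2$ the best worst-case tail order $\delta^{-\lfloor k/2\rfloor}$. Assuming a unique optimal arm, a small gap and a long horizon, we also find the minimax pseudo-regret and expected regret up to absolute constants, in both the ball and the cube $[0,1]^d$. In the cube no algorithm achieves Hedge's $O(\log(d)/\Delta)$ bound unless $k=\Omega(\log d)$.

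## 1 Introduction and Related Work

Suppose fair coins decide whether each of the next two summers is warm, and the third summer is warm exactly when the first two agree. Any two of these summers are independent, although the third is determined by the others. Now imagine a climate in which any $k$ summers are independent and nothing more is promised. Can a farmer learn which crop is best as quickly as under fully independent weather?

In the formal problem we choose an action $x_n$ in the simplex and are then shown a cost vector $a_n\in\mathbb R^d$. The subgradient algorithm has regret $O(\sqrt N)$ against any bounded costs [Zinkevich 2003]. For i.i.d costs with Euclidean norm at most $L$ and suboptimality gap $\Delta$, Anderson and Leith [2019] proved that its lazy anytime form has pseudo-regret $O(L^2/\Delta)$ and exponential tails. They later extended the pseudo-regret bound to polytopes [Anderson and Leith 2020]. For costs in $[0,1]^d$ the corresponding bound is $O(\log(d)/\Delta)$, proved for Hedge by Mourtada and Gaïffas [2019].

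Anderson and Leith remark that the noise need only be a martingale difference sequence. Other relaxations of the i.i.d model appear in Koolen et al. [2016] and Bilodeau et al. [2020]. All of these restrict the law of the next cost given the whole past, which $k$-wise independence does not do.

The closest earlier result we know is due to Szynal [1993]. He showed that the Hsu–Robbins theorem, on summability of the deviation probabilities of a sample mean, holds under four-wise independence and fails under pairwise independence. Pătraşcu and Thorup [2016] found thresholds of this kind for linear probing. Bun and Steinke [2015] and Derksen et al. [2024] showed that moment bounds on the tail of a $k$-wise independent sum of a given length are essentially tight. Each of these results concerns a particular statistic or procedure. An online algorithm sees the whole history, and might notice when its sample mean is misleading.

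To rule this out we build an infinite $k$-wise independent sequence with the following property. For every $n$ simultaneously, with probability of order $n^{-\lfloor k/2\rfloor}$, its first $n$ terms are an exact i.i.d sample from the wrong law. One ingredient is a duality argument of O'Donnell and Zhao [2018]. Another is the mixing of balanced and biased blocks, as used by Pătraşcu and Thorup.

Section 3 shows that the subgradient algorithm has dimension-free pseudo-regret $O(L^2/\Delta)$ for $k\ge4$, and loses at most a logarithm for $k=2,3$.

Section 4 proves the main lower bound (Theorem 2). Take any bounded cost distribution whose unique optimal arm is sometimes beaten. Then one $k$-wise independent sequence with that distribution forces a tail of order at least $\delta^{-\lfloor k/2\rfloor}$ on every algorithm with sublinear regret. For $k\le3$ it forces pseudo-regret $\Omega(\log N)$. In particular, martingale difference noise cannot be weakened to uncorrelated noise.

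Section 5 shows that for $k\le 3$ and noise of radius $R$, the subgradient algorithm's coefficient $2R^2/\Delta$ of $\log N$ is optimal among such algorithms as $\Delta/R\to0$.

Section 6 gives the minimax rates for every $k$ and $d$, assuming a unique optimal arm, a small gap and a long horizon. The ball needs four-wise independence to recover its i.i.d pseudo-regret, while the cube needs $\Omega(\log d)$-wise independence. For $k\le3$ the pseudo-regret in the cube grows like $d\log(N)/\Delta$, the familiar order for i.i.d *bandits* [Lai and Robbins 1985]. The expected regret behaves differently: it is bounded in $N$ already for $k=2$, and we find its order too.

## 2 Terminology and Notation

We fix integers $d,k\ge2$ and write $r=\lfloor k/2\rfloor$. Logarithms are natural and $\log_+=\max\{\log,0\}$. The coordinates of $x\in\mathbb R^d$ are $x(j)$, and the indices $j$ are called arms. The simplex $\mathcal S$ has vertices $e_1,\dots,e_d$. The norm $\|\cdot\|$ is Euclidean and $\Pi$ is the Euclidean projection onto $\mathcal S$.

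A sequence $a_1,a_2,\dots$ is **$k$-independent with law $P$** if any $k$ of its terms are independent and each has law $P$. We do not assume stationarity. The law $P$ is always bounded. Its mean is $a$, and $R>0$ satisfies $\|a_n-a\|\le R$.

The gaps are $\Delta_j=a(j)-\min_i a(i)$. We write $\bar\Delta$ for the largest gap and $\Delta>0$ for any lower bound on the nonzero gaps. Unless stated otherwise, the arms are labelled so that arm 1 is optimal.

An algorithm chooses $x_n\in\mathcal S$ using $a_1,\dots,a_{n-1}$ and independent randomness. Define
$$g(x)=\sum_j\Delta_jx(j),\qquad G_N=\sum_{n=1}^Ng(x_n),\qquad \mathrm{Reg}_N=\sum_{n=1}^Na_n\cdot x_n-\min_j\sum_{n=1}^Na_n(j).$$
The **pseudo-regret** is $\mathbb E[G_N]$ and the **expected regret** is $\mathbb E[\mathrm{Reg}_N]$. For i.i.d costs the pseudo-regret equals
$$\mathbb E\Big[\sum_{n=1}^Na_n\cdot x_n\Big]-N\min_ja(j).\tag{1}$$
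For dependent costs the two can differ. The quantity (1) is always at most the expected regret, and Section 6 treats it as well.

An algorithm that does not use the horizon is **consistent** on $K\subset\mathbb R^d$ if its pseudo-regret is $o(N)$ for every i.i.d sequence in $K$. This holds whenever its worst-case regret on $K$ is $o(N)$. A lower bound for one fixed law needs some such condition, to exclude the algorithm that always plays $e_1$.

For a sequence $t$ and a finite index set $A$ we write $t_A=\prod_{i\in A}t_i$. The **moment** at $A$ of a measure on sequences is the integral of $t_A$.

## 3 Pseudo-Regret

We begin with the upper bounds that the later sections will match.

> **Algorithm 1: Anytime Subgradient.** Fix $\eta>0$. Play $x_1=\Pi(0)$, and for $n\ge1$ play
> $$x_{n+1}=\Pi\Big(-\frac{\eta}{\sqrt n}(a_1+\dots+a_n)\Big).$$

**Theorem 1.** *Run Algorithm 1 on a $k$-independent sequence. For integers $1\le p\le r$ let $B_p=1/\eta+4R\sqrt p$. If the costs lie in $[0,1]^d$ we may instead take $B_p=1/\eta+3\sqrt p\,d^{1/(2p)}$. Then*
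$$\mathbb E[G_N]\le\bar\Delta+\frac{B_1^2}{\Delta}\Big(2+\log_+\frac{N\Delta^2}{B_1^2}\Big),\qquad \limsup_{N\to\infty}\frac{\mathbb E[G_N]}{\log N}\le\frac{2R^2}{\Delta}.$$
*If $k\ge4$, then for each $2\le p\le r$,*
$$\mathbb E[G_\infty]\le\bar\Delta+\frac{3B_p^2}{\Delta}.$$

The proof keeps the geometric step of Anderson and Leith [2019] and replaces exponential concentration with moments. Define
$$\xi_n=\frac1n\sum_{i=1}^n(a_i-a),\qquad \omega_n=\max_j\xi_n(j)-\min_j\xi_n(j),\qquad Y_n=\omega_n+\frac1{\eta\sqrt n}.$$

**Lemma 1.** *If $x_{n+1}(j)>0$ then $\Delta_j\le Y_n$. Hence $g(x_{n+1})\le Y_n\mathbf 1\{Y_n\ge\Delta\}$.*

*Proof.* The projection $x=\Pi(w)$ has coordinates $\max\{w(j)-\lambda,0\}$ for some $\lambda$. So $x(j)>0$ implies $w(1)-w(j)\le x(1)-x(j)\le1$. For $w=-\eta\sqrt n(a+\xi_n)$ this reads
$$\Delta_j+\xi_n(j)-\xi_n(1)\le\frac1{\eta\sqrt n},$$
which gives the first claim. If $Y_n<\Delta$ it follows that only optimal arms have positive weight. ∎

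*Proof of Theorem 1.* We have $\omega_n\le\sqrt2\|\xi_n\|$ and $\omega_n^{2p}\le2^{2p}\sum_j\xi_n(j)^{2p}$. So for either choice of $B_p$, Lemma 10 in Appendix B gives
$$\mathbb E[Y_n^{2p}]^{1/(2p)}\le B_p/\sqrt n.\tag{2}$$
Put $M=B_p^2/\Delta^2$. By Lemma 1,
$$\mathbb E[g(x_{n+1})]\le\min\Big\{\mathbb E[Y_n],\frac{\mathbb E[Y_n^{2p}]}{\Delta^{2p-1}}\Big\}\le\Delta\min\big\{(M/n)^{1/2},(M/n)^p\big\}.$$
The last minimum decreases in $n$, so its sum over $1\le n\le N$ is at most its integral over $(0,N)$. That integral is at most $2M+M\log_+(N/M)$ for $p=1$, and at most $3M$ for $p\ge2$. The first turn contributes at most $\bar\Delta$.

For the limit, fix $\beta\in(0,1)$ and take $n\ge(\beta\eta\Delta)^{-2}$. Each suboptimal arm with $x_{n+1}(j)>0$ has $\Delta_j\le\omega_n+\beta\Delta_j$. Therefore
$$\Delta_j\le\frac{\Delta_j^2}{\Delta}\le\frac{2\|\xi_n\|^2}{(1-\beta)^2\Delta}.$$
The same bound holds for $g(x_{n+1})$. Pairwise independence gives $\mathbb E\|\xi_n\|^2\le R^2/n$. Now sum over $n$ and let $\beta\to0$. ∎

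## 4 Tail Bounds

This section shows that no finite $k$ guarantees exponential tails, and that the logarithm in Theorem 1 is necessary.

**Theorem 2.** *Let $P$ be a bounded law with a unique optimal arm. Suppose that with positive probability some other arm costs strictly less than that arm. Let $k\ge2$.*

*(a) There are $c>0$ and a $k$-independent sequence with law $P$ on which every algorithm consistent on the support of $P$ has*
$$\Pr(G_\infty>\delta)\ge c\,\delta^{-r}\quad\text{for all sufficiently large }\delta.$$
*If $k\le3$, every such algorithm also has $\mathbb E[G_N]\ge c\log N$ for all sufficiently large $N$.*

*(b) On every $k$-independent sequence with law $P$, Algorithm 1 has $\Pr(G_\infty>\delta)=O(\delta^{-r})$.*

Thus a consistent algorithm can guarantee $\mathbb E[G_\infty^s]<\infty$, for $s>0$, exactly when $s<\lfloor k/2\rfloor$. The assumption that the optimal arm is sometimes beaten cannot be dropped. Without it, follow-the-leader with ties broken towards that arm is consistent and has $G_\infty=0$.

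We first reduce part (a) to a problem about real sequences. Call a uniformly bounded random sequence $t_1,t_2,\dots$ **$k$-null** if $\mathbb E[t_A]=0$ whenever $1\le|A|\le k$. Given a bounded function $h$ with $P$-mean zero, write $P_t$ for the law with density $1+th$ relative to $P$, provided this density is nonnegative.

**Lemma 2.** *Let $t_1,t_2,\dots$ be $k$-null, with every $P_{t_i}$ defined. Given this sequence, draw each $a_i$ independently from $P_{t_i}$. Then $a_1,a_2,\dots$ is $k$-independent with law $P$.*

*Suppose further that arm 1 is the unique optimal arm for $P$, that it is not optimal for $P_\theta$, and that $\Pr(t_1=\dots=t_n=\theta)\ge c\,n^{-r}$ for all large $n$. Then every algorithm consistent on the support of $P$ has*
$$\liminf_{\delta\to\infty}\delta^r\Pr(G_\infty>\delta)\ge c(\Delta/2)^r.$$
*If $r=1$ it also has $\liminf_N\mathbb E[G_N]/\log N\ge c\Delta$.*

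*Proof.* For $|A|\le k$, the density of $(a_i)_{i\in A}$ relative to the product law, at the point $(z_i)_{i\in A}$, is $\mathbb E\prod_{i\in A}(1+t_ih(z_i))$. Expanding the product shows this equals 1.

Let $F_n$ be the event $t_1=\dots=t_n=\theta$. Given $F_n$, the first $n$ costs are i.i.d with law $P_\theta$. Let $y_n$ be the expectation of $x_n(1)$ when all costs are i.i.d with that law. Arm 1 is suboptimal there, so consistency gives $y_1+\dots+y_n=o(n)$.

By Markov's inequality $\Pr(\sum_{i\le n}x_i(1)<n/2\mid F_n)\to1$. Since $g(x)\ge\Delta(1-x(1))$, we get
$$\Pr(G_n>\Delta n/2)\ge(c-o(1))n^{-r}.$$
Taking $n=\lceil2\delta/\Delta\rceil$ proves the tail bound.

For $r=1$ and large $n$, conditioning on $F_n$ gives $\mathbb E[g(x_n)]\ge c\Delta(1-y_n)/n$. Summation by parts gives $\sum_{n\le N}y_n/n=o(\log N)$, and the last claim follows. ∎

Next we construct the null sequence. We start with a measure that has long runs of $\theta$, and add further measures to cancel its moments. Cancelling the moments of order $2r$ one dyadic scale at a time would use constant mass per scale, and so infinite mass in total. We avoid this by cancelling infinitely many scales with a single product measure.

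**Lemma 3.** *For each $r\ge1$ and $\theta>0$ there are $c>0$ and a $(2r+1)$-null sequence with values in $\{-1,0,1,\theta\}$ such that*
$$\Pr(t_1=\dots=t_n=\theta)\ge c\,n^{-r}\quad\text{for all }n\ge1.$$

*Proof.* Take $k=2r+1$. Let $Z$ equal $\theta$ with probability $1/(1+\theta^k)$, and $-1$ otherwise. Since $k$ is odd, $\mathbb E[Z^k]=0$. For $u\ge0$ let $\mu_u$ be the law of the sequence whose first $2^u$ terms all equal $Z$ and whose other terms are zero. Define the finite measure
$$\mu=\sum_{u\ge0}2^{-ru}\mu_u.$$
It gives the event $t_1=\dots=t_n=\theta$ mass at least $(2n)^{-r}/(1+\theta^k)$. So it suffices to add a finite measure on $\{-1,0,1\}^{\mathbb N}$ that cancels the moments of $\mu$ at all sets of size $1,\dots,k$, and then normalise. Only sets of these sizes are considered below.

Call $\lambda(i)=\lceil\log_2i\rceil$ the level of the index $i$. The moment of $\mu$ at $A$ is
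$$M_A=\mathbb E[Z^{|A|}]\sum_{u\ge\lambda(\max A)}2^{-ru}.$$
It vanishes for $|A|=k$. In general $|M_A|\le C2^{-r\lambda(\max A)}$, where $C=2\max\{1,\theta\}^k$. Put $w_u=e^kC2^{-u/2}$.

*Sets of size less than $2r$.* Let $\mathcal A_u$ consist of those with $\lambda(\max A)=u$. There are at most $2^{(2r-1)u}$ of them, so
$$\sum_{A\in\mathcal A_u}M_A^2\le C^22^{-u}.$$
Lemma 11 gives a probability law $\nu_u$ on signs indexed by $1,\dots,2^u$, with moment $-M_A/w_u$ at each $A\in\mathcal A_u$ and zero at all other sets. Set the later coordinates to zero. Then $\sum_uw_u\nu_u$ has finite mass. It cancels the moments of $\mu$ at sets of size less than $2r$, and its other moments vanish.

*Sets of size $2r$.* For $0\le\ell\le u$ let $\mathcal A_{u,\ell}$ consist of those with $\lambda(\max A)=u$ and $\lambda(\min A)=u-\ell$. There are at most $2^{u-\ell}2^{(2r-1)u}$ of them, so
$$\sum_{A\in\mathcal A_{u,\ell}}M_A^2\le C^22^{-\ell}.$$
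These sets lie in the window $I_{u,\ell}=\{i:u-\ell\le\lambda(i)\le u\}$. Lemma 11 gives a probability law $\nu_{u,\ell}$ on signs indexed by this window, with moment $-M_A/w_\ell$ at each $A\in\mathcal A_{u,\ell}$ and zero at all other sets.

Fix $\ell$ and a residue $b$ modulo $\ell+1$. The windows $I_{u,\ell}$ with $u\ge\ell$ and $u\equiv b$ are disjoint. Let $\sigma_{\ell,b}$ be the product of the corresponding laws $\nu_{u,\ell}$, with uncovered coordinates set to zero.

The moment of $\sigma_{\ell,b}$ at $A$ factorises over the windows. It vanishes unless $A$ is covered and each nonempty intersection $A\cap I_{u,\ell}$ belongs to $\mathcal A_{u,\ell}$. Two such intersections would need $4r>k$ elements. So the moment is $-M_A/w_\ell$ if $A\in\mathcal A_{u,\ell}$ for some $u\equiv b$, and zero otherwise.

Each set of size $2r$ belongs to exactly one $\mathcal A_{u,\ell}$. Hence $\sum_{\ell,b}w_\ell\sigma_{\ell,b}$ cancels the moments of $\mu$ at these sets, and its other moments vanish. Its mass is $\sum_\ell(\ell+1)w_\ell<\infty$. ∎

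*Proof of Theorem 2.* For (a), choose an arm $j$ such that $E=\{z:z(j)<z(1)\}$ has $P(E)>0$. Let $h=\mathbf 1_E-P(E)$ and $\theta=1/P(E)\ge1$. Then $P_t$ is defined for all $t\in[-1,\theta]$. The law $P_\theta$ is $P$ conditioned on $E$, so arm 1 is not optimal for it. Now apply Lemmas 2 and 3.

For (b), take an integer $n_0\ge(2/(\eta\Delta))^2$. Let $\rho=\Delta/(6R)$ and $n_{u+1}=\lfloor(1+\rho)n_u\rfloor+1$. Suppose $g(x_{n+1})>0$ for some $n\ge n_0$. Lemma 1 gives $\sqrt2\|\xi_n\|\ge\Delta/2$, and so $\|\xi_n\|\ge\Delta/3$.

Choose $u$ with $n_u\le n\le(1+\rho)n_u$. Then $\|\xi_n\|\le\|\xi_{n_u}\|+\rho R$, so $\|\xi_{n_u}\|\ge\Delta/6$. By Lemma 10 and Markov's inequality, the probability that this happens for some $u$ is $O(\sum_un_u^{-r})=O(n_0^{-r})$. Otherwise $G_\infty\le n_0\bar\Delta$. Take $n_0=\lfloor\delta/\bar\Delta\rfloor$. ∎

## 5 The Leading Constant

For $k\le3$ an explicit construction shows that the coefficient $2R^2/\Delta$ in Theorem 1 is sharp as $\Delta/R\to0$.

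**Theorem 3.** *Let $0<\Delta<R$. There is a 3-independent sequence in $\mathbb R^2$, with gap $\Delta$ and $\|a_n-a\|=R$, on which every algorithm consistent on the support of its law has*
$$\liminf_{N\to\infty}\frac{\mathbb E[G_N]}{\log N}\ge\Big(1-5\sqrt{\Delta/R}\Big)\frac{2R^2}{\Delta}.$$

Chebyshev's inequality allows the mean of $n$ pairwise independent fair signs to reach $\theta$ with probability at most $1/(\theta^2n)$. We need to approach this value for all large $n$ at once. To do so we follow each biased run with a short burst in the opposite direction, which makes runs of different lengths orthogonal.

**Lemma 4.** *Let $0<\theta\le1$ and $\sqrt\theta\le\gamma\le1$. There is a 3-null sequence in $[-1,1]$ with*
$$\Pr(t_1=\dots=t_n=\theta)\ge\frac{1}{(1+2\gamma)(1+3\gamma)\,\theta^2n}\quad\text{for all }n\ge\frac2{\gamma^2\theta^2}.$$

*Proof.* Let $n_0=0$, and let $n_1$ be the least even integer at least $2/(\gamma\theta)^2$. For $u\ge1$ let $n_{u+1}$ be the least even integer at least $(1+\gamma)n_u$. Block $u$ is $\{n_{u-1}+1,\dots,n_u\}$, and it has even size $b_u=n_u-n_{u-1}$.

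For $u\ge1$ let $H_u$ be the sequence equal to $1$ on blocks $1,\dots,u$, to $-n_u/b_{u+1}$ on block $u+1$, and to zero afterwards. These are the classical Helmert contrasts. Their entries have absolute value at most $1/\gamma$. For $w_u=1/n_u-1/n_{u+1}$ we claim
$$\sum_{u\ge1}w_uH_u(i)H_u(j)=\begin{cases}1/b_\ell&\text{if }i,j\text{ both lie in block }\ell,\\0&\text{if they lie in different blocks.}\end{cases}\tag{3}$$
Suppose $i\le j$ with $j$ in block $\ell$. The terms $u\ge\ell$ sum to $1/n_\ell$, which settles the case $\ell=1$. For $\ell\ge2$ the only other nonzero term is $u=\ell-1$. It equals $-1/n_\ell$ if $i$ is in an earlier block, and $n_{\ell-1}/(n_\ell b_\ell)$ if $i$ is in block $\ell$. This proves (3).

Let $\zeta$ be the measure with atoms at $\theta$, $-\theta/\gamma$ and $-\theta\gamma$, of respective masses
$$1,\qquad\frac{\gamma^3}{1+\gamma^2},\qquad\frac1{\gamma(1+\gamma^2)}.$$
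Direct calculation gives $\int z\,d\zeta=\int z^3\,d\zeta=0$, and
$$v:=\int z^2\,d\zeta=\theta^2\Big(1+\frac{2\gamma}{1+\gamma^2}\Big).$$
The total mass satisfies $|\zeta|\le2/\gamma$.

Form a measure $\mu$ by placing mass $w_u\zeta(\{z\})/v$ on the sequence $zH_u$, for each $u\ge1$ and each atom $z$. The entries of these sequences are bounded by $\theta/\gamma^2\le1$. The mass of $\mu$ is $|\zeta|/(vn_1)$. Its moments at sets of size 1 and 3 vanish, and its moments at pairs are given by (3).

Let $\nu$ be the probability law under which the blocks are independent, and block $u$ is $\sqrt{1-1/b_u}$ times a uniformly random string of signs with sum zero. This law is invariant under negation, so its odd moments vanish. Its moment at a pair in different blocks is zero. At a pair within block $u$ the moment is
$$\Big(1-\frac1{b_u}\Big)\cdot\frac{-1}{b_u-1}=-\frac1{b_u}.$$
Hence $\mu+\nu$, once normalised, is the law of a 3-null sequence.

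Finally let $n\ge2/(\gamma\theta)^2$ lie in block $\ell$. Then $n_\ell\le(1+\gamma)n+2\le(1+2\gamma)n$. The sequences $\theta H_u$ with $u\ge\ell$ begin with $n$ copies of $\theta$ and have total mass $1/(vn_\ell)$. After normalising, their probability is at least
$$\frac1{n_\ell\,(v+|\zeta|/n_1)}\ge\frac1{(1+2\gamma)n\cdot\theta^2(1+3\gamma)}.\qquad∎$$

*Proof of Theorem 3.* Let $P$ be the law of $(0,\Delta)+\frac{R}{\sqrt2}s\,(1,-1)$ for a fair sign $s$, and take $h=s$. Under $P_\theta$ the sign has mean $\theta$. So arm 1 is suboptimal for $P_\theta$ whenever $\theta_0<\theta\le1$, where $\theta_0=\Delta/(\sqrt2R)$.

Apply Lemmas 2 and 4 with $\gamma=\sqrt\theta$. Since $1/((1+2\gamma)(1+3\gamma))\ge1-5\gamma$, we obtain
$$\liminf_N\frac{\mathbb E[G_N]}{\log N}\ge\frac{\Delta(1-5\sqrt\theta)}{\theta^2}.$$
At $\theta=\theta_0$ the right side strictly exceeds the claimed bound. So any $\theta$ slightly above $\theta_0$ will do. ∎

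## 6 Beyond the Ball

We now drop consistency and compare the ball with the cube. In this section the algorithm may know $N,k,d,\Delta$ and $L$. Minimax values are taken over all algorithms, and over all $k$-independent sequences in the stated set that have a unique optimal arm and all other gaps at least $\Delta$. Define
$$q=\min\{r,\lceil\log d\rceil\},\qquad m=\frac{q\,d^{1/q}}{\Delta^2}.$$

**Theorem 4.** *Let $k,d\ge2$. For the ball of radius $L$ assume $\Delta\le L/12$ and $N\ge L^2/\Delta^2$. For the cube $[0,1]^d$ assume $\Delta\le1/8$ and $N\ge m$. Up to absolute constant factors the minimax values are as follows.*

| | Ball | Cube |
|---|---|---|
| Pseudo-regret, $k=2,3$ | $\dfrac{L^2}{\Delta}\log\dfrac{eN\Delta^2}{L^2}$ | $\dfrac d\Delta\log\dfrac{eN\Delta^2}{d}$ |
| Pseudo-regret, $k\ge4$ | $\dfrac{L^2}{\Delta}$ | $\dfrac{q\,d^{1/q}}{\Delta}$ |
| Expected regret, or (1), $k\ge2$ | $\dfrac{L^2}{\Delta}$ | $\dfrac{q\,d^{1/(2q)}}{\Delta}$ |

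*Algorithm 1 attains the ball column with $\eta=1/L$, and the first two cube entries with $\eta=1$. Hedge with step size $\sqrt{q/(q+n)}$ attains the last entry.*

For $y=\log(d)/q$, the last two cube entries exceed $\log(d)/\Delta$ by the factors $e^y/y$ and $e^{y/2}/y$. So the i.i.d rate requires $k=\Omega(\log d)$ under either criterion.

The lower bounds hide the optimal arm among suboptimal arms that imitate it. Each arm is driven by a sequence of signs $s_i$ and has costs $(1-s_i)/2$. For the expected regret we must also stop the algorithm from profiting by predicting the remaining arms. That is the purpose of part (ii) below.

**Lemma 5.** *Let $0<\theta\le1$, $n\theta^2\ge r$ and $0<\alpha\le(r/(e^7n\theta^2))^r$. Write $U_\theta$ for the law of $n$ independent signs with mean $\theta$. There is a law $\nu$ on $\{-1,1\}^n$ such that*

*(i) under $\alpha U_\theta+\alpha U_{-\theta}+(1-2\alpha)\nu$ the signs are fair and $(2r+1)$-wise independent;*

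*(ii) under $\nu$ we have $\mathbb E[s_i\mid s_1,\dots,s_{i-1}]\le\theta$ for every $i\le n$.*

*Proof.* We work with $2n$ signs and keep the first $n$. For $A\subset\{1,\dots,2n\}$ with $|A|\le2r+1$, put $c_A=-2\alpha\theta^{|A|}/(1-2\alpha)$ if $|A|$ is positive and even, and $c_A=0$ otherwise.

We have $\alpha\le1/4$. Also $\sum_{j\le\ell}z^j/j!\le(ez/\ell)^\ell$ for $z\ge\ell$. Hence
$$\sum_Ac_A^2\le16\alpha^2\sum_{j\le2r}\frac{(2n\theta^2)^j}{j!}\le16\alpha^2\Big(\frac{en\theta^2}{r}\Big)^{2r}.$$
Lemma 11 gives a function $f$ with these coefficients and
$$|f|\le4e\alpha\,(e^3n\theta^2/r)^r\le4e^{1-4r}\le1/2.$$
Since $c_A$ depends only on $|A|$, we may average $f$ over permutations of the coordinates and assume it is symmetric. Let $\nu$ be the law of the first $n$ signs under the density $1+f$. The mixture in (i) then has zero moments at all sets of size $1,\dots,2r+1$, which proves (i).

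For (ii), fix $s_1,\dots,s_{i-1}$ and let $\mathbb E'$ average uniformly over the remaining signs. Let $\bar s$ be the mean of $s_i,\dots,s_{2n}$. By symmetry the conditional mean of $s_i$ is
$$\frac{\mathbb E'[fs_i]}{\mathbb E'[1+f]}=\frac{\mathbb E'[f\bar s]}{\mathbb E'[1+f]}\le\mathbb E'|\bar s|\le\frac1{\sqrt n}\le\theta.\qquad∎$$

**Lemma 6.** *Under the cube hypotheses, for every $k\ge2$ the minimax pseudo-regret is $\Omega(\Delta m)$ and the minimax value of (1) is $\Omega(\sqrt{qm})$.*

*Proof.* We choose the optimal arm $J$ uniformly at random and bound the averages over $J$.

*Case 1: $d^{1/q}\le e^{11}$.* Use fully independent Bernoulli costs, with mean $1/2-\Delta$ on arm $J$ and $1/2$ elsewhere. Lemma 12 gives $\mathbb E[1-x_i(J)]\ge1/8$ for $i\le\lceil\log(d)/(12\Delta^2)\rceil$. These turns lie within the horizon, because $N\ge m\ge\log(d)/\Delta^2$.

The pseudo-regret, which here equals (1), is therefore at least $\log(d)/(96\Delta)$. This suffices, since $\sqrt{qm}\le\Delta m\le2e^{11}\log(d)/\Delta$.

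*Case 2: $d^{1/q}>e^{11}$.* Then $q<\log d$, so $q=r$. Set
$$\theta=2\Delta,\qquad n=\Big\lfloor\frac m{4e^{10}}\Big\rfloor,\qquad\alpha=\frac{e^{3r}}d,\qquad\varepsilon=\sqrt{\frac r{12n}}.$$
We have $n\ge m/(8e^{10})$ and $r\le n\theta^2\le rd^{1/r}e^{-10}$. So Lemma 5 applies, and $\varepsilon\le\Delta$.

Give arm $J$ i.i.d Bernoulli costs with mean $1/2-\Delta-\varepsilon$. Each other arm independently chooses a type $U_\theta$, $U_{-\theta}$ or $\nu$, with probabilities $\alpha,\alpha,1-2\alpha$. It draws its first $n$ signs from that law and uses fresh fair signs afterwards. For each fixed $J$ the cost vectors are $k$-independent, and all nonzero gaps equal $\Delta+\varepsilon$.

Condition on $J$, the types and the costs before turn $i$. By Lemma 5(ii), each arm other than $J$ has conditional expected cost at least $1/2-\Delta$. Hence on every turn
$$\mathbb E[a_i\cdot x_i-a_i(J)]\ge\varepsilon\,\mathbb E[1-x_i(J)],\qquad\mathbb E[g(x_i)]\ge\Delta\,\mathbb E[1-x_i(J)].\tag{4}$$

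Let $D$ consist of $J$ and the arms of type $U_\theta$. Then $|D|-1$ is binomial with mean at least $e^{3r}/2\ge10$. By Chebyshev's inequality it is at least half its mean with probability at least $1/2$, and in that case $|D|\ge e^r$.

Given $D$, the arm $J$ is uniform on $D$ and the costs outside $D$ are independent of $J$ and of the costs inside $D$. When $|D|\ge e^r$ we have $n\varepsilon^2\le\log|D|/12$, so Lemma 12 applies to the arms in $D$. Thus $\mathbb E[1-x_i(J)]\ge1/16$ for all $i\le n$.

Since $n\le N$, summing (4) shows that the pseudo-regret is at least $\Delta n/16=\Omega(\Delta m)$, and that (1) is at least $\varepsilon n/16=\Omega(\sqrt{qm})$. ∎

**Lemma 7.** *Under the cube hypotheses, for $k\le3$ the minimax pseudo-regret is at least $\frac{d}{384\Delta}\log\frac{N\Delta^2}{2d}$.*

*Proof.* Here $m=d/\Delta^2$. Let $\theta=2\Delta$, choose $J$ uniformly, and give arm $J$ i.i.d signs with mean $\theta$. Give each other arm an independent copy of the sequence $t$ from Lemma 4 with $\gamma=1$, and draw its signs independently with means $t_i$. By Lemma 2, for each fixed $J$ the cost vectors are 3-independent with all nonzero gaps equal to $\Delta$.

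Fix $n\ge m$. Let $D$ consist of $J$ and the other arms that have $t_1=\dots=t_n=\theta$. Each other arm belongs to $D$ independently, with probability at least $1/(48\Delta^2n)$.

Given $D$, the arm $J$ is uniform on $D$ and independent of the first $n$ cost vectors. Therefore
$$\mathbb E[1-x_n(J)]\ge\frac12\Pr(|D|\ge2)\ge\frac12\Big(1-\exp\Big(-\frac{d-1}{48\Delta^2n}\Big)\Big)\ge\frac m{384n}.$$
The last step uses $d-1\ge d/2$, and $1-e^{-y}\ge y/2$ for $0\le y\le1$. Multiply by $\Delta$ and sum over $m\le n\le N$. ∎

*Proof of Theorem 4.* For $k\ge4$, Lemma 6 gives the pseudo-regret lower bound in the cube. For $k\le3$ take the larger of the bounds in Lemmas 6 and 7. Lemma 6 also gives the lower bound in the last row, since the expected regret is at least (1).

For the ball, take the two-arm cube instances with gap parameter $\sqrt2\Delta/L\le1/8$. For these $m=L^2/\Delta^2$. Replace each cost vector $z$ with
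$$\tfrac L{\sqrt2}\big(z(1)-1,\;z(2)-1,\;0,\dots,0\big)\in\mathbb R^d.$$
These vectors have norm at most $L$. The optimal mean in the cube instances is at most $1/2$, so the added arms have gap at least $L/(2\sqrt2)\ge\Delta$. They never cost less than arm 1, so an algorithm loses nothing by moving their weight to arm 1. The lower bounds therefore carry over, multiplied by $L/\sqrt2$.

The upper bounds on pseudo-regret follow from Theorem 1, with $R=2L$ in the ball. For $k\ge4$ use $p=2$ in the ball and $p=\max\{q,2\}$ in the cube. The upper bounds in the last row are Lemmas 8 and 9. ∎

## Appendix A: Expected Regret

Here arm 1 is the unique optimal arm. We use the standard potential argument for follow-the-regularised-leader (see Shalev-Shwartz [2012]), with costs measured relative to arm 1.

Let $z_n(j)=a_n(j)-a_n(1)$ and $S_n=z_1+\dots+z_n$. Let $\psi\ge0$ be a continuous concave function on $\mathcal S$ that vanishes at the vertices, and let $0\le\tau_0\le\tau_1\le\cdots$. Define
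$$\Phi(\tau,S)=\max_{x\in\mathcal S}\big(\tau\psi(x)-S\cdot x\big),$$
and suppose $x_{n+1}$ attains $\Phi(\tau_n,S_n)$. Since $\Phi(\tau,S)\ge-\min_jS(j)$, telescoping gives
$$\mathrm{Reg}_N\le\Phi(\tau_0,0)+\sum_{n=1}^NT_n,\qquad T_n=z_n\cdot x_n+\Phi(\tau_n,S_n)-\Phi(\tau_{n-1},S_{n-1}).\tag{5}$$
Using $x_{n+1}$ as a candidate in $\Phi(\tau_{n-1},S_n)$ gives
$$T_n\le\big[z_n\cdot x_n+\Phi(\tau_{n-1},S_n)-\Phi(\tau_{n-1},S_{n-1})\big]+(\tau_n-\tau_{n-1})\psi(x_{n+1}).\tag{6}$$

**Lemma 8.** *For 2-independent costs with $\|a_n\|\le L$ and a unique optimal arm, Algorithm 1 with $\eta=1/L$ has $\mathbb E[\mathrm{Reg}_N]\le2L+51L^2/\Delta$.*

*Proof.* The algorithm corresponds to $\psi(x)=(1-\|x\|^2)/2$ and $\tau_n=L\sqrt n$. We have $\Phi(\tau_0,0)=0$ and $T_1\le\sqrt2L+L/2\le2L$.

For $n\ge2$, strong concavity bounds the bracket in (6) by
$$\max_x\Big(a_n\cdot(x_n-x)-\frac{\tau_{n-1}}2\|x-x_n\|^2\Big)\le\frac{L^2}{2\tau_{n-1}}.$$
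Since $\psi\le1/2$, it follows that $T_{n+1}\le L/\sqrt n$ for $n\ge1$.

Moreover $T_{n+1}=0$ if $x_{n+1}=x_{n+2}=e_1$. Lemma 1 and (2), with $B_1=9L$, give $\Pr(x_{n+1}\ne e_1)\le81L^2/(n\Delta^2)$. Hence
$$\mathbb E[\mathrm{Reg}_N]\le2L+\int_0^\infty\frac L{\sqrt t}\min\Big\{1,\frac{162L^2}{t\Delta^2}\Big\}dt=2L+\frac{4\sqrt{162}\,L^2}\Delta.\qquad∎$$

**Lemma 9.** *Let $\tau_n=\sqrt{1+n/q}$, and for $n\ge0$ let $x_{n+1}(j)$ be proportional to $\exp(-\sum_{i\le n}a_i(j)/\tau_n)$. For $k$-independent costs in $[0,1]^d$ with a unique optimal arm, $\mathbb E[\mathrm{Reg}_N]=O(\sqrt{qm})$.*

*Proof.* Here $\psi$ is the Shannon entropy, $\Phi(\tau,S)=\tau\log\sum_je^{-S(j)/\tau}$ and $\Phi(\tau_0,0)=\log d$. We have $z_n(1)=0$ and $|z_n(j)|\le1\le\tau_{n-1}$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ therefore bounds the bracket in (6) by $(1-x_n(1))/\tau_{n-1}$.

Also $\tau_n-\tau_{n-1}\le1/(q\tau_n)$ and $1/\tau_n\le\sqrt{q/n}$. So (5) gives
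$$\mathrm{Reg}_N\le\log d+1+\sum_{n\ge1}\sqrt{\frac qn}\Big(1-x_{n+1}(1)+\frac{\psi(x_{n+1})}q\Big).\tag{7}$$
Let $W_n=\sum_{j\ne1}\sqrt{x_{n+1}(j)}$. Then $1-x_{n+1}(1)\le\min\{1,W_n\}$, and Jensen's inequality gives $\psi(x_{n+1})\le2\log(1+W_n)$.

To bound $\mathbb E[W_n]$, fix $j\ne1$ and put $\kappa=(32q/(n\Delta^2))^q$. Lemma 10 bounds the $L^{2q}$ norm of $\xi_n(j)-\xi_n(1)$ by $2\sqrt{2q/n}$. So Markov's inequality gives $\Pr(S_n(j)<n\Delta/2)\le\kappa$.

Outside that event, $\sqrt{x_{n+1}(j)}\le e^{-y}$ for $y=n\Delta/(4\tau_n)$. If $n\ge q$ then $y^2\ge nq\Delta^2/32$, and so $e^{-y}\le(2q/(ey))^{2q}\le\kappa$. If $n<q$ then $\kappa\ge1$ and the same bound holds. Hence
$$\mathbb E[W_n]\le2d\kappa\le u^q,\qquad u=64m/n.$$

By concavity, the expectation of the parenthesis in (7) is at most
$$\min\{1,u^q\}+\tfrac2q\log(1+u^q)\le4\log(1+u).$$
The sum in (7) therefore has expectation at most
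$$4\sqrt q\int_0^\infty t^{-1/2}\log(1+64m/t)\,dt=64\pi\sqrt{qm}.$$
Finally, both $1$ and $\log d$ are at most $q\,d^{1/(2q)}\le\sqrt{qm}$. ∎

## Appendix B: Probability

The first lemma is the usual moment bound under limited independence.

**Lemma 10.** *For $k$-independent costs and integers $1\le p\le r$,*
$$\mathbb E[\|\xi_n\|^{2p}]^{1/(2p)}\le2R\sqrt{2p/n}.$$
*If the costs lie in $[0,1]^d$, then also $\mathbb E[\xi_n(j)^{2p}]^{1/(2p)}\le\sqrt{2p/n}$ for each $j$.*

*Proof.* Both integrands are polynomials of degree $2p\le k$ in the costs, so we may assume full independence. Let $a_i'$ be independent copies and $s_i$ independent fair signs. By symmetrisation, replacing $a_i-a$ with $s_i(a_i-a_i')$ does not decrease either moment.

For fixed vectors $v_i$, Khintchine's inequality gives
$$\mathbb E\Big[\Big\|\sum_is_iv_i\Big\|^{2p}\Big]^{1/p}\le2p\sum_i\|v_i\|^2.$$
The vector form follows from the scalar form by the triangle inequality in $L^p$. Now use $\|a_i-a_i'\|\le2R$ for the first bound and $|a_i(j)-a_i'(j)|\le1$ for the second. ∎

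The next lemma is the argument of O'Donnell and Zhao [2018, Theorem 1.1], arranged to give a pointwise bound.

**Lemma 11.** *Let $I$ be finite and let $s$ be uniform on $\{-1,1\}^I$. Take real numbers $c_A$ for $A\subset I$ with $|A|\le k$, where $c_\varnothing=0$. There is a function $f$ with*
$$\mathbb E[f(s)s_A]=c_A\quad\text{for all }|A|\le k,\qquad|f|\le e^k\Big(\sum_Ac_A^2\Big)^{1/2}.$$
*If this bound is at most 1, then $1+f$ is a probability density with moment $c_A$ at each nonempty such $A$.*

*Proof.* Every polynomial $\phi=\sum_{|A|\le k}\hat\phi(A)s_A$ satisfies $\mathbb E[\phi^2]^{1/2}\le e^k\mathbb E|\phi|$ [O'Donnell 2014, Theorem 9.22]. By Cauchy–Schwarz and Parseval, the functional $\phi\mapsto\sum_Ac_A\hat\phi(A)$ has norm at most $e^k(\sum_Ac_A^2)^{1/2}$ on this subspace of $L^1$. Extend it to all of $L^1$ by the Hahn–Banach theorem, and let $f\in L^\infty$ represent the extension. ∎

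The last lemma is a standard bound for testing many hypotheses.

**Lemma 12.** *Let $M\ge2$, $1/4\le\beta\le1/2$, $0<\varepsilon\le\beta$ and $n\varepsilon^2\le\log(M)/12$. Choose $J$ uniformly from $M$ arms. Draw $n$ independent Bernoulli costs for each arm, with mean $\beta-\varepsilon$ for arm $J$ and $\beta$ for the others. Let $x\ge0$ with $\sum_jx(j)\le1$ be computed from these costs and independent randomness. Then $\mathbb E[x(J)]\le7/8$.*

*Proof.* Let $\mathbb E_0$ refer to the model where every arm has mean $\beta$. Let $\Lambda_j$ be the likelihood ratio of the model $J=j$ against it. Then
$$\mathbb E_0[\Lambda_j^2]=\Big(1+\frac{\varepsilon^2}{\beta(1-\beta)}\Big)^n\le e^{6n\varepsilon^2}\le\sqrt M.$$
Therefore
$$\mathbb E[x(J)]=\frac1M\mathbb E_0\Big[\sum_jx(j)\Lambda_j\Big]\le\frac1M\Big(\sum_j\mathbb E_0[\Lambda_j^2]\Big)^{1/2}\le M^{-1/4}\le\frac78.\qquad∎$$
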